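# ERGODIC CONSISTENCY OF CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite dimensions, the empirical solutions of a convex stochastic program can converge weakly to the true solution while their true cost stays away from the optimal value. We ask whether their running means do better. Consider all convex programs with an integrable Lipschitz modulus, posed on bounded closed convex subsets of a separable reflexive Banach space. The running means of every nonanticipative sequence of empirical solutions are almost surely minimizing, for every such program, if and only if the space is superreflexive. For solutions that ignore the order of the observations, the necessary and sufficient condition is that the space have nontrivial type. An application is made to linear programs with complete recourse.

**Keywords:** epi-consistency, empirical measures, Cesàro means, superreflexivity, Rademacher type, recourse problems

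## 1. Introduction

Suppose that the convex stochastic program

$$\text{minimize } Ef(x):=\int f(x,\xi)\,P(d\xi)\quad\text{over } x\in X \tag{1.1}$$

is replaced, as independent observations $\xi_1,\xi_2,\dots$ from $P$ arrive, by the problems

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i)\quad\text{over } x\in X, \tag{1.2}$$

with solutions $x^\nu=x^\nu(\xi_1,\dots,\xi_\nu)$. King and Wets [1] proved under mild assumptions, in any separable reflexive space $X$, that almost surely all weak cluster points of $\{x^\nu\}$ solve (1.1). This leaves open the cost of the decisions actually computed, and that cost need not converge to the optimal value.

The standard example is due to Shalev-Shwartz, Shamir, Srebro and Sridharan [3]. Let $\xi$ be a subset of $\mathbb N$ chosen by fair coin tosses, and put $f(x,\xi)=\|x\mathbf 1_\xi\|$ on the unit ball of $\ell^2$. If $a(\nu)$ is the first index outside $\xi_1\cup\dots\cup\xi_\nu$, then the unit vector $x^\nu=e_{a(\nu)}$ solves (1.2). It tends weakly to the true solution $0$, but $Ef(x^\nu)=1/2$ for every $\nu$.

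Our question is whether the running means

$$\bar x^\nu=\frac1\nu(x^1+\dots+x^\nu)$$

repair this defect. Weak convergence cannot settle the matter, since a weakly convergent sequence may rest at one bad point for very long periods. For programs with a bounded constraint set and an integrable Lipschitz modulus, we show that separable reflexive spaces fall into three nonempty classes.

- If $X$ is superreflexive, then $Ef(\bar x^\nu)\to\inf Ef$ almost surely, however $x^\nu$ is selected on the basis of $\xi_1,\dots,\xi_\nu$. The problems (1.2) need only be solved with an error tending to zero.
- If $X$ has nontrivial type but is not superreflexive, this holds when each $x^\nu$ is a symmetric function of the observations. It can fail for exact solutions that use their order.
- If $X$ has trivial type, there is a program for which every sequence of exact solutions fails.

In the first case we also determine which weights can replace $1/\nu$. All the results are asymptotic, and no rate in $\nu$ is claimed.

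Consistency of cluster points has been studied further in Artstein and Wets [2] and Geiersbach and Milz [7]. Norm estimates are available when the integrands are strongly convex [3], [6]. Without that assumption, Feldman [4] and Carmon, Livni and Yehudayoff [5] show that the worst-case sample size required by an individual empirical solution grows linearly with the dimension.

Averaging also has a history. Soloff, Barber and Willett [8] prove stability for averages over resampled data sets. Cesa-Bianchi, Conconi and Gentile [9] and Aden-Ali et al. [10] average along a single sample, by bounding the mean cost of the decisions being averaged. In the example above that mean cost is $1/2$, so a different mechanism is needed. Sridharan and Tewari [11] relate the geometry of a space to the existence of good online strategies, whereas here the strategy is prescribed by (1.2).

The two positive results have different proofs. In a superreflexive space we show that $x^\nu$ avoids any half-space that misses the nearly optimal points and is chosen sufficiently far in advance. Blackwell's approachability argument [12] then applies. For symmetric solutions we extend Beck's strong law [13] to the martingale differences of symmetric statistics.

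Section 2 contains the definitions and two facts about optimal values. The consistency theorems are in Section 3, and their converses in Section 4. Section 5 treats recourse problems under an infinite-dimensional form of the weak covariance condition of [1].

The word "ergodic" is used as in Baillon's theorem on nonexpansive maps [24], where means converge although iterates need not. The sequence $\{x^\nu\}$, however, is not the orbit of a map, and consecutive terms may be far apart.

## 2. Optimal Values and Lipschitz Minorants

Throughout, $X$ is a separable reflexive Banach space, $K\subset X$ is a bounded closed convex set of diameter $D$, and $(\Xi,\mathcal A,P)$ is a complete probability space. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the sample, and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. For random lower semicontinuous (l.sc.) functions, the measurability of their infima, and measurable selections of minimizers and subgradients, see [1] and [14].

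A *program* is a function $f:X\times\Xi\to\mathbb R\cup\{+\infty\}$ such that:

(2.1) $f$ is random l.sc. and convex, and $f(x,\xi)=+\infty$ for $x\notin K$;

(2.2) $f(x,\xi)\ge b(\xi)$ for some integrable $b$, and $Ef(x_0)<\infty$ for some $x_0$.

After discarding a null set, $f(x_0,\cdot)$ is finite everywhere. Put $v=\inf Ef$ and $v^\nu=\inf E^\nu f$.

A *solution sequence* consists of measurable $K$-valued functions $x^\nu=x^\nu(\xi_1,\dots,\xi_\nu)$ with $E^\nu f(x^\nu)-v^\nu\to0$ a.s. It is *exact* if these differences vanish a.s. It is *symmetric* if each $x^\nu$ is invariant under permutations of its arguments. An exact symmetric sequence always exists: the set $\operatorname{argmin}E^\nu f$ is nonempty, convex and weakly compact, and one may take its smallest element in an equivalent strictly convex norm.

A *Lipschitz minorant* of $f$ is a finite function $\varphi\le f$ on $X\times\Xi$ that is measurable in $\xi$, convex and $L(\xi)$-Lipschitz in $x$, with $L$ and $\varphi(x_0,\cdot)$ integrable. It is *bounded by $M$* if $L\le M$ and $|\varphi|\le M$ on $K\times\Xi$. We call $f$ a *Lipschitz program* if it agrees on $K\times\Xi$ with one of its Lipschitz minorants.

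**Definition 2.1.** A solution sequence is *ergodically consistent* if, for every Lipschitz minorant $\varphi$,

$$\limsup_{\nu\to\infty}E\varphi(\bar x^\nu)\le v\quad\text{a.s.} \tag{2.3}$$

For a Lipschitz program this says exactly that $Ef(\bar x^\nu)\to v$ a.s. If moreover (1.1) is well posed, meaning that every minimizing sequence converges in norm, then $\bar x^\nu$ converges in norm to its solution.

Minorants are needed to accommodate induced constraints. If one minimizes $x\in[0,1]$ subject to $x\ge\xi$, with $\xi$ uniform on $[0,1]$, then $Ef=+\infty$ at every mean of exact solutions. In the presence of such constraints, applying (2.3) to $b(\xi)+n\operatorname{dist}(x,\operatorname{dom}f(\cdot,\xi))$ and letting $n\to\infty$ gives

$$\int\operatorname{dist}(\bar x^\nu,\operatorname{dom}f(\cdot,\xi))\,P(d\xi)\to0\quad\text{a.s.}$$

**Remark 2.2.** In proving upper bounds for $E\varphi$ on $K$, we may suppose that $f\ge0$ and that $\varphi$ is bounded. First subtract $b$ from both functions. Then replace $\varphi(\cdot,\xi)$ by zero whenever $L(\xi)$ or $|\varphi(x_0,\xi)|+DL(\xi)$ exceeds $M$. The result is a Lipschitz minorant bounded by $M$, with modulus at most $L$. Its integral tends to $E\varphi$ uniformly on $K$ as $M\to\infty$.

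We use two classical alternatives from the geometry of Banach spaces.

**Type** (Giesy, Pisier; see [15]). The space $X$ has *nontrivial type*, that is, Rademacher type $p$ for some $p>1$, if and only if $X^*$ does. In that case there are $C,\theta>0$ such that

$$\mathbb E\Big\|\frac1\ell\sum_{i=1}^\ell(Z_i-\mathbb EZ_i)\Big\|\le CM\ell^{-\theta} \tag{2.4}$$

for all independent random vectors $Z_i$, in $X$ or in $X^*$, of norm at most $M$. Otherwise $X$ contains, for every $N$, unit vectors $y_1,\dots,y_N$ with

$$\Big\|\sum_j\lambda_jy_j\Big\|\ge\frac12\sum_j|\lambda_j|\quad\text{for all }\lambda\in\mathbb R^N. \tag{2.5}$$

**Superreflexivity** (Pisier [16], Xu [17], James [18]). The space $X$ is *superreflexive* if every space finitely representable in it is reflexive. It then has nontrivial type. It also has an equivalent norm such that, for some $p\in(1,2]$ and $\kappa\ge1$, the function $\|\cdot\|^p$ has a derivative $J$ satisfying

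$$\|x+h\|^p\le\|x\|^p+\langle J(x),h\rangle+\kappa\|h\|^p. \tag{2.6}$$

In a Hilbert space one takes $p=2$ and $\kappa=1$. If $X$ is not superreflexive, then for every $N$ there are $z_1,\dots,z_N$ and $u_1,\dots,u_N$ in the unit balls of $X$ and $X^*$ with

$$\langle u_j,z_i\rangle=\tfrac12\ \text{ for } j\le i,\qquad \langle u_j,z_i\rangle=0\ \text{ for } j>i. \tag{2.7}$$

The first proposition is the usual consequence of epi-consistency on a weakly compact set. We include a proof because the continuity condition (3.14) of [1] is not assumed.

**Proposition 2.3.** *For every program, $v^\nu\to v$ a.s.*

**Proof.** The scalar strong law, applied at near-minimizers of $Ef$, gives $\limsup v^\nu\le v$.

For the other inequality, suppose $f\ge0$ and fix $c<v$. The Lipschitz minorants

$$f_n(x,\xi)=\inf_y\{f(y,\xi)+n\|x-y\|\}$$

increase to $f$. For each $x\in K$, choose $n$ with $Ef_n(x)>c$ and a measurable selection $g(\xi)\in\partial f_n(x,\xi)$. Put $A_x(y)=Ef_n(x)+\langle Eg,y-x\rangle$. The subgradient inequality and the strong law in $\mathbb R\times X^*$ give

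$$\liminf_\nu\ \inf_{y\in K}\,[E^\nu f(y)-A_x(y)]\ge0\quad\text{a.s.}$$

Finitely many of the weakly open sets $\{A_x>c\}$ cover $K$. Hence $\liminf v^\nu\ge c$ a.s. □

The next estimate is uniform over convex subsets of $K$. Linearization is used in a similar way to bound empirical optimal values in [20]; see also [5].

**Proposition 2.4.** *Let $X$ have nontrivial type, and let $\varphi$ be a Lipschitz minorant bounded by $M$.*

*(a) For every measurable $K$-valued function $z=z(\xi_1,\dots,\xi_\ell)$,*

$$E\varphi(\mathbb Ez)\le\mathbb E[E^\ell\varphi(z)]+CMD\ell^{-\theta}.$$

*(b) If $\eta>0$ and $CMD\ell^{-\theta}\le\eta/2$, then for every nonempty closed convex $B\subset K$,*

$$\mathbb P\Big\{\inf_BE^\ell\varphi\le\inf_BE\varphi-\eta\Big\}\le\exp\Big(-\frac{\ell\eta^2}{8M^2}\Big).$$

**Proof.** Put $m=\mathbb Ez$ and choose a measurable selection $g(\xi)\in\partial\varphi(m,\xi)$. With $\bar g=\ell^{-1}\sum_i g(\xi_i)$,

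$$E^\ell\varphi(z)\ge E^\ell\varphi(m)+\langle Eg,z-m\rangle-D\|\bar g-Eg\|.$$

Taking expectations and using (2.4) proves (a).

For (b), put $V=\inf_BE^\ell\varphi$. Apply (a) to approximate minimizers chosen measurably from a countable dense subset of $B$. Their expectations lie in $B$, so $\mathbb EV\ge\inf_BE\varphi-\eta/2$. Changing one observation changes $V$ by at most $2M/\ell$. The bounded differences inequality [21] therefore gives $\mathbb P\{V\le\mathbb EV-r\}\le\exp(-\ell r^2/(2M^2))$. Take $r=\eta/2$. □

## 3. Ergodic Consistency

In a superreflexive space more is true than (2.3). To reach a given accuracy it is eventually enough to average a fixed number of solutions, provided their sample sizes are separated by a fixed ratio. The bound does not depend on that ratio.

**Theorem 3.1.** *Let the norm of $X$ satisfy (2.6), let $f$ satisfy (2.1) and (2.2), and let $\{x^\nu\}$ be a solution sequence. Let $\varphi$ be a Lipschitz minorant with modulus $L$. Then with probability one, for every $k\ge1$ and $\gamma>0$,*

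$$\limsup_{N\to\infty}\ \sup_{\substack{t_1\ge N\\ t_{j+1}\ge(1+\gamma)t_j}}E\varphi\Big(\frac{x^{t_1}+\dots+x^{t_k}}k\Big)\le v+\kappa^{1/p}D\,(EL)\,k^{1/p-1}. \tag{3.1}$$

**Proof.** By Remark 2.2 we may take $\varphi$ bounded by $M$. It suffices to treat one $k$ and one rational $\gamma$. Inequality (2.6) implies type $p$, so Proposition 2.4 is available. Fix $\eta>0$ and put

$$S=\{x\in K\mid E\varphi(x)\le v+2\eta\},\qquad\rho(y)=\operatorname{dist}(y,S)^p.$$

The set $S$ is nonempty, closed and convex. If $z$ is a nearest point of $S$ to $y$, then (2.6) gives

$$\rho(y+h)\le\rho(y)+\langle J(y-z),h\rangle+\kappa\|h\|^p.$$

Since $\rho$ is convex and continuous, it follows that $\rho$ is Fréchet differentiable with $\nabla\rho(y)=J(y-z)$, and hence that $\nabla\rho$ is continuous. Define

$$\begin{aligned}H(y)&=\{x\in K\mid\langle J(y-z),x-z\rangle>0\}\\&=\{x\in K\mid\langle\nabla\rho(y),x-y\rangle+p\rho(y)>0\}.\end{aligned}$$

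The second expression shows that the relation $x\in H(y)$ is Borel and does not depend on the choice of $z$. The first-order condition for $z$ shows that $H(y)$ misses $S$. Thus $E\varphi\ge v+2\eta$ on the closed convex set $\operatorname{cl}H(y)$.

For each large $t$, put $s=\lfloor t/(1+\gamma)\rfloor$ and $\ell=t-s$, so that $\ell\ge\gamma t/(1+\gamma)$. By Proposition 2.3, almost surely

$$\sum_{i=s+1}^t\varphi(x^t,\xi_i)\le\sum_{i=s+1}^tf(x^t,\xi_i)\le tE^tf(x^t)-sv^s=\ell v+o(t).$$

Consequently, almost surely for all large $t$,

$$\frac1\ell\sum_{i=s+1}^t\varphi(x^t,\xi_i)\le v+\eta. \tag{3.2}$$

Let $I\subset\{1,\dots,s\}$ be nonempty with at most $k$ elements, and let $y_I$ be the mean of the $x^i$, $i\in I$. The set $H(y_I)$ is determined by $\xi_1,\dots,\xi_s$. Fix these observations and, if $H(y_I)$ is nonempty, apply Proposition 2.4(b) to its closure and the next $\ell$ observations. For large $t$ this gives

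$$\mathbb P\{x^t\in H(y_I)\text{ and (3.2) holds}\}\le\exp\Big(-\frac{\ell\eta^2}{8M^2}\Big).$$

There are at most $t^k$ sets $I$. By the Borel–Cantelli lemma, almost surely for all large $t$,

$$x^t\notin H(y_I)\quad\text{for every such }I. \tag{3.3}$$

Now take $t_1,\dots,t_k$ as in (3.1), with $t_1$ so large that (3.3) holds from $t_1$ on. Let $y_j$ be the mean of $x^{t_1},\dots,x^{t_j}$. For $j\ge2$, let $z$ be a nearest point of $S$ to $y_{j-1}$. Since $t_{j-1}\le\lfloor t_j/(1+\gamma)\rfloor$, relation (3.3) gives

$$\langle J(y_{j-1}-z),x^{t_j}-z\rangle\le0.$$

By (2.6) and the positive homogeneity of $J$,

$$j^p\rho(y_j)\le\|(j-1)(y_{j-1}-z)+(x^{t_j}-z)\|^p\le(j-1)^p\rho(y_{j-1})+\kappa D^p.$$

As $\rho(y_1)\le D^p$, induction gives $\operatorname{dist}(y_k,S)\le\kappa^{1/p}Dk^{1/p-1}$. The function $E\varphi$ is $(EL)$-Lipschitz, so (3.1) holds with $v+2\eta$ in place of $v$. Let $\eta\downarrow0$ along a sequence. □

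The exponent in (3.1) is sharp in $\ell^p$ for $1<p\le2$. Use the example of the Introduction with the $\ell^p$ norm. The indices $a(t_j)$ are eventually distinct, by the estimate (4.2) below. Jensen's inequality then bounds the cost of the mean from below by $\frac12k^{1/p-1}$.

Because (3.1) holds simultaneously for all separated sample sizes, it can be integrated to give general weighted means.

**Corollary 3.2.** *Let $X$ be superreflexive. Let $w^\nu=(w^\nu_t)_{t\ge1}$ be probability vectors such that*

$$\lim_{\gamma\downarrow0}\ \limsup_{\nu\to\infty}\ \sup_{s\in\mathbb N}\ \sum_{s\le t\le(1+\gamma)s}w^\nu_t=0. \tag{3.4}$$

*Then for every program, solution sequence and Lipschitz minorant,*

$$\limsup_\nu E\varphi\Big(\sum_tw_t^\nu x^t\Big)\le v\quad\text{a.s.}$$

*The exceptional null set does not depend on the weights. In particular, every solution sequence is ergodically consistent.*

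**Proof.** Renorm $X$ so that (2.6) holds, and fix a sample for which (3.1) holds. Given $k$, choose $\gamma$ so that the supremum in (3.4) is less than $1/k$ for all large $\nu$.

For such a $\nu$, let $\tau:(0,1)\to\mathbb N$ be the quantile function of $w^\nu$. For $0<r<1/k$ and $1\le j\le k$, put $t_j(r)=\tau(r+(j-1)/k)$. The interval $[t_j(r),t_{j+1}(r)]$ has weight at least $1/k$, so $t_{j+1}(r)>(1+\gamma)t_j(r)$. Moreover,

$$\sum_tw^\nu_tx^t=k\int_0^{1/k}\frac{x^{t_1(r)}+\dots+x^{t_k(r)}}k\,dr.$$

Condition (3.4) implies $\sup_tw^\nu_t\to0$. Hence, for fixed $N$, the measure of $\{r\mid t_1(r)<N\}$ tends to zero. Since $E\varphi$ is convex and bounded on $K$, Jensen's inequality bounds the required upper limit by the right side of (3.1). Let $k\to\infty$.

For the running means, the supremum in (3.4) is at most $\gamma+1/\nu$. □

We turn to symmetric sequences. The strong law for arbitrary bounded martingale differences requires superreflexivity [16]. The next lemma shows that, for the differences arising from symmetric statistics, nontrivial type is enough.

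**Lemma 3.3.** *Let $X$ have nontrivial type, and let $z^t=z^t(\xi_1,\dots,\xi_t)$ be symmetric measurable $K$-valued functions. Put $d_t=z^t-\mathbb E[z^t\mid\mathcal F_{t-1}]$. Then $\nu^{-1}\sum_{t\le\nu}d_t\to0$ in norm a.s.*

**Proof.** Write $d_t=h_t(\xi_1,\dots,\xi_{t-1};\xi_t)$. The function $h_t$ is symmetric in its first $t-1$ arguments, has mean zero in its last argument, and has norm at most $D$.

Fix integers $1\le a\le r$. For $0\le j<r$, put $t_j=a+jr$ and $I_j=\{t_j,\dots,t_j+r-1\}$. Choose $U_j$ uniformly from $I_j$, independently of each other and of the sample. For each $j$, exchange the observations numbered $t_j$ and $U_j$. This preserves the law of the sample and maps each set $\{1,\dots,t_j-1\}$ onto itself. Therefore $\sum_jd_{t_j}$ has the same law as $\sum_jZ_j$, where

$$Z_j=h_{t_j}(\xi_1,\dots,\xi_{t_j-1};\xi_{U_j}).$$

Given the sample, the $Z_j$ are independent, with means

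$$\mu_j=\frac1r\sum_{i\in I_j}h_{t_j}(\xi_1,\dots,\xi_{t_j-1};\xi_i).$$

So (2.4) gives $\mathbb E\|r^{-1}\sum_j(Z_j-\mu_j)\|\le CDr^{-\theta}$. Given $\mathcal F_{t_j-1}$, the terms of $\mu_j$ are independent with mean zero. A second use of (2.4) gives $\mathbb E\|\mu_j\|\le CDr^{-\theta}$. Adding these estimates and averaging over $a$, we obtain

$$\mathbb E\Big\|\frac1{r^2}\sum_{t\le r^2}d_t\Big\|\le2CDr^{-\theta}.$$

The right side is summable along $r=n^A$ if the integer $A$ exceeds $1/\theta$. Thus the means tend to zero a.s. along $\nu=n^{2A}$. The ratios of consecutive such $\nu$ tend to one and the $d_t$ are bounded, so the whole sequence tends to zero. □

**Theorem 3.4.** *Let $X$ have nontrivial type, and let $f$ satisfy (2.1) and (2.2). Then every symmetric solution sequence is ergodically consistent.*

**Proof.** By Remark 2.2, take $\varphi$ bounded by $M$. Fix $\ell$. For $t>\ell$ put

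$$m^t=\mathbb E[x^t\mid\mathcal F_{t-\ell}],\qquad Y_t=\frac1\ell\sum_{i=t-\ell+1}^t\varphi(x^t,\xi_i).$$

The omitted first $\ell$ indices do not affect limits of running means.

For each $j=0,\dots,\ell-1$, the functions $z^s=\mathbb E[x^{s+j}\mid\mathcal F_s]$ are symmetric and $K$-valued. Let $d_s^{(j)}$ be their differences as in Lemma 3.3. Then $x^t-m^t=\sum_{j<\ell}d^{(j)}_{t-j}$, and so

$$\frac1\nu\sum_{\ell<t\le\nu}(x^t-m^t)\to0\quad\text{a.s.} \tag{3.5}$$

Proposition 2.4(a), applied with $\xi_1,\dots,\xi_{t-\ell}$ held fixed, gives

$$E\varphi(m^t)\le\mathbb E[Y_t\mid\mathcal F_{t-\ell}]+CMD\ell^{-\theta}. \tag{3.6}$$

We now center $Y_t$ in two ways, in the spirit of the forward and reverse martingales of [10]:

$$R_t=Y_t-\mathbb E[Y_t\mid\mathcal F_{t-\ell}],\qquad R'_t=Y_t-E^t\varphi(x^t).$$

Let $\ell<s\le t-\ell$. Conditioning on $\mathcal F_{t-\ell}$ gives $\mathbb E[R_sR_t]=0$. Also, $R'_t$ is invariant under permutations of $\xi_1,\dots,\xi_s$, while the average of $R'_s$ over those permutations is zero. Hence $\mathbb E[R'_sR'_t]=0$.

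Both sequences are bounded, so their running means have second moments $O(\ell/\nu)$. These means therefore tend to zero a.s., first along the squares and then along all integers.

Combining this with (3.5), (3.6) and the convexity and Lipschitz continuity of $E\varphi$, we get

$$\limsup_\nu E\varphi(\bar x^\nu)\le\limsup_\nu\frac1\nu\sum_{t\le\nu}E^t\varphi(x^t)+CMD\ell^{-\theta}\quad\text{a.s.}$$

Finally, $E^t\varphi(x^t)\le E^tf(x^t)\to v$ by Proposition 2.3. Let $\ell\to\infty$. □

## 4. Necessity of the Conditions

The counterexamples are assembled from finite-dimensional pieces by Mazur's construction [22; Section 1.a].

**Lemma 4.1.** *Suppose that, for each $n$, every closed finite-codimensional subspace of $X$ contains a finite-dimensional subspace with a prescribed property $\Pi_n$. Then there are subspaces $X_n$ with property $\Pi_n$ that form a Schauder decomposition of their closed span. They can be chosen so that each functional on $X_n$ extends to $X$ with at most four times its norm and vanishes on every other $X_m$.*

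**Proof.** Choose $\varepsilon_n>0$ with $\prod(1+\varepsilon_n)\le2$. Given $X_1,\dots,X_{n-1}$, take finitely many unit functionals that norm their sum to within the factor $1+\varepsilon_n$. Choose $X_n$ in the common kernel of these functionals. The partial sum projections then have norm at most $2$, and the coordinate projections have norm at most $4$. Compose the given functional with the $n$th coordinate projection and apply the Hahn–Banach theorem. □

Failure of superreflexivity and failure of nontrivial type both pass to closed subspaces of finite codimension. The lemma therefore applies to the systems (2.5) and (2.7). In each example below, $f$ equals $\varphi$ on $K$ and $+\infty$ elsewhere.

**Proposition 4.2.** *If $X$ is not superreflexive, there are a Lipschitz program with $v=0$ and an exact solution sequence such that $Ef(\bar x^\nu)\ge1/32$ for every sample and every $\nu\ge2$.*

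**Proof.** For $n\ge1$, let $\Omega_n$ be the set of words of length $2^n$ in an alphabet of $2^{n+1}$ letters, numbered in lexicographic order. By Lemma 4.1 and (2.7), choose $X_n$ containing a system $(z_\omega,u_\omega)_{\omega\in\Omega_n}$. Extend each $u_\omega$ to have norm at most $4$ and to vanish on the other $X_m$.

The words of $\Omega_n$ that begin with a given prefix $\pi$ form an interval $(i,i']$. Put $y_{n,\pi}=(z_{i'}-z_i)/2$, with $z_0=0$. Then $\|y_{n,\pi}\|\le1$, and for $\omega\in\Omega_n$,

$$\langle u_\omega,y_{n,\pi}\rangle=\begin{cases}1/4&\text{if }\omega\text{ begins with }\pi,\\0&\text{otherwise.}\end{cases} \tag{4.1}$$

Let $\xi=(\xi^{(n)})_{n\ge1}$ consist of independent uniform words $\xi^{(n)}\in\Omega_n$. Let $A_n(\xi)$ be the set of words in $\Omega_n$ that differ from $\xi^{(n)}$ in every position. A fixed word belongs to $A_n(\xi)$ with probability $(1-2^{-n-1})^{2^n}\ge1/2$. Let $K$ be the unit ball and define

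$$\varphi(x,\xi)=\max\Big\{0,\ \sup_n\max_{\omega\in A_n(\xi)}\langle u_\omega,x\rangle\Big\}.$$

This function is convex, nonnegative and $4$-Lipschitz, and it vanishes at $0$.

Put $x^1=0$. For $2^{n-1}<t\le2^n$, let $\pi(t)$ be the word of length $t$ whose $i$th letter is the $i$th letter of $\xi_i^{(n)}$, and put $x^t=y_{n,\pi(t)}$. For $i\le t$, a word beginning with $\pi(t)$ agrees with $\xi_i^{(n)}$ in position $i$, so it is not in $A_n(\xi_i)$. By (4.1), $\varphi(x^t,\xi_i)=0$ for all $i\le t$. The sequence is therefore exact.

Suppose $2^n\le\nu<2^{n+1}$. The word $\omega=\pi(2^n)$ begins with $\pi(t)$ for every $t\in(2^{n-1},2^n]$. Hence

$$\langle u_\omega,\bar x^\nu\rangle=\frac{2^{n-1}}{4\nu}\ge\frac1{16}.$$

Since $P\{\omega\in A_n(\xi)\}\ge1/2$, the claim follows. □

In a space of trivial type the failure does not depend on how ties are broken. To force uniqueness we add a small linear term, adapting a device of [3].

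**Proposition 4.3.** *If $X$ has trivial type, there is a Lipschitz program with $v=0$ for which the following holds with probability one. Problem (1.2) has a unique solution for all large $\nu$, and every sequence of exact solutions satisfies $\liminf_\nu Ef(\bar x^\nu)\ge1/8$.*

**Proof.** Partition $\{3,4,\dots\}$ into the sets

$$G_n=\{j\mid2^{n-1}<\log_2j\le2^n\},\qquad n\ge1.$$

By Lemma 4.1, choose $X_n$ spanned by unit vectors $y_j$, $j\in G_n$, satisfying (2.5). For each $A\subset G_n$ there is then a functional $u_A$ of norm at most $8$ with $\langle u_A,y_j\rangle=\mathbf 1_A(j)$ for all $j\ge3$.

Let $K$ be the closed convex hull of $0$ and the $y_j$. Since the coordinate functionals separate points of the closed span, $K$ consists of the sums $x=\sum\lambda_jy_j$ with $\lambda_j\ge0$ and $\sum\lambda_j\le1$. Choose $\xi\subset\{3,4,\dots\}$ by fair coin tosses, and define the convex, $9$-Lipschitz function

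$$\varphi(x,\xi)=\sup_n\langle u_{\xi\cap G_n},x\rangle-\sum_j4^{-j}\langle u_{\{j\}},x\rangle.$$

The supremum is at least the average with weights $2^{-n}$, and $2^n<j$ for $j\in G_n$. Thus on $K$,

$$\varphi(x,\xi)\ge\sum_j\big(j^{-1}\mathbf 1_\xi(j)-4^{-j}\big)\lambda_j.$$

Integration shows that $Ef\ge0=Ef(0)$.

Let $c_j(t)$ be the fraction of $\xi_1,\dots,\xi_t$ containing $j$, and let $a(t)$ be the least $j$ with $c_j(t)=0$. We have

$$\mathbb P\{a(t)\le2^t/t^2\}\le t^{-2},\qquad \mathbb P\{a(t)>2+t2^t\}\le e^{-t}.$$

It follows that

$$t^{-1}\log_2a(t)\to1\quad\text{a.s.} \tag{4.2}$$

By Hoeffding's inequality, the probability that $c_j(t)<1/4$ for some $j\le t$ is at most $te^{-t/8}$. So almost surely, for large $t$, we have $c_j(t)\ge1/4$ for all $j\le t$. For $j>t$, either $c_j(t)=0$ or $c_j(t)>1/j$. Consequently, in the inequality

$$E^tf(x)\ge\sum_j\big(c_j(t)/j-4^{-j}\big)\lambda_j,$$

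every coefficient with $c_j(t)>0$ is positive. The right side has the unique minimizer $y_{a(t)}$ on $K$, and equality holds at that point. Hence $y_{a(t)}$ is the unique solution of (1.2) for large $t$.

Write $\bar x^\nu=\sum\lambda^\nu_jy_j$, and let $2^n\le\nu<2^{n+1}$. By (4.2), at least $(1-o(1))2^{n-1}$ indices $t\le\nu$ have $a(t)\in G_n$. Also $\sum_j4^{-j}\lambda_j^\nu\to0$, because $a(t)\to\infty$. Therefore

$$Ef(\bar x^\nu)\ge\frac12\sum_{j\in G_n}\lambda^\nu_j-o(1)\ge\frac18-o(1).\qquad\square$$

Together with Section 3, these examples answer the question of the Introduction.

**Theorem 4.4.** *Let $X$ be a separable reflexive Banach space, and consider all programs satisfying (2.1) and (2.2) for some bounded closed convex set $K\subset X$.*

*(a) Every solution sequence of every program is ergodically consistent if and only if $X$ is superreflexive.*

*(b) The following are equivalent:*

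- *$X$ has nontrivial type;*
- *every symmetric solution sequence of every program is ergodically consistent;*
- *every program has at least one ergodically consistent exact solution sequence.*

*Both statements remain true if only Lipschitz programs and exact sequences are admitted.*

**Proof.** Part (a) follows from Corollary 3.2 and Proposition 4.2. In (b), the first condition implies the second by Theorem 3.4. The second implies the third because exact symmetric sequences exist. The third implies the first by Proposition 4.3. Both counterexamples use Lipschitz programs and exact sequences. □

**Remark 4.5.** All three classes occur. Separable $L^p$ spaces with $1<p<\infty$ are superreflexive. The $\ell^2$-sum of the spaces $\ell^1_n$ is reflexive and has trivial type. For the intermediate class, take a separable nonreflexive space of type 2, which exists by James [19], and an increasing sequence of finite-dimensional subspaces with dense union. Their $\ell^2$-sum is reflexive and has type 2. It is not superreflexive, since James's space is finitely representable in it.

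The condition on the weights is also exact, when vanishing errors in (1.2) are allowed.

**Proposition 4.6.** *Let $X$ be infinite dimensional, and let $w^\nu$ be deterministic probability vectors that violate (3.4). Then some Lipschitz program has a solution sequence with $\limsup_\nu Ef(\sum_tw^\nu_tx^t)>v$ a.s.*

**Proof.** Lemma 4.1 gives unit vectors $e_j$ and biorthogonal functionals $u_j$ of norm at most $4$. On the unit ball put $\varphi(x,\xi)=\max\{0,\sup_{j\in\xi}\langle u_j,x\rangle\}$, with $\xi$ and $a(t)$ as in the Introduction. Then $v=v^t=0$.

There are $c>0$, indices $\nu_n\uparrow\infty$, and sets $I_n=[s_n,(1+1/n)s_n]\cap\mathbb N$ of $w^{\nu_n}$-weight at least $c$. Along a subsequence, the $I_n$ are either pairwise disjoint or all equal to one singleton. Put $x^t=e_{a(s_n)}$ for $t$ in these sets $I_n$, and $x^t=e_{a(t)}$ for other $t$.

On $I_n$ we have $E^tf(x^t)\le(t-s_n)/t\le1/n$, and elsewhere $E^tf(x^t)=0$. So this is a solution sequence. The coefficient of $e_{a(s_n)}$ in $\sum_tw_t^{\nu_n}x^t$ is at least $c$. The cost of this mean is therefore at least $c/2$. □

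## 5. Application to Stochastic Recourse Problems in Infinite Dimensions

Let $Y$ and $Z$ be separable Banach spaces, $Y_+\subset Y$ a closed convex cone, and $c\in X^*$. Consider the problem

$$\text{minimize }\ \langle c,x\rangle+\int Q(x,\xi)\,P(d\xi)\quad\text{over }x\in K, \tag{5.1}$$

whose second stage is

$$Q(x,\xi)=\inf\{\langle q,y\rangle\mid Wy=Tx-h,\ y\in Y_+\}. \tag{5.2}$$

Here $W:Y\to Z$ is a fixed bounded operator. The data $\xi=(q,T,h)$ consist of $q\in Y^*$, a bounded operator $T:X\to Z$, and $h\in Z$. We require $h$, $Tx$ and $\langle q,y\rangle$ to be measurable for all $x$ and $y$, and we assume:

(5.3) the recourse is complete, that is, $W(Y_+)=Z$;

(5.4) for every $\xi$, one has $\langle q,y\rangle\ge0$ whenever $y\in Y_+$ and $Wy=0$;

(5.5) $\|q\|\,\|T\|$ and $\|q\|\,\|h\|$ are integrable.

Condition (5.4) excludes an unbounded second stage. In finite dimensions, (5.5) is the weak covariance condition of [1]. Condition (5.3) is stronger than the relatively complete recourse assumed there. By the open mapping theorem for convex processes [23], it yields a constant $\Lambda$ such that every $z\in Z$ equals $Wy$ for some $y\in Y_+$ with $\|y\|\le\Lambda\|z\|$.

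Individual empirical solutions can fail within this class. Take $X=Z=\ell^2$ and $Y=\mathbb R\times\ell^2$, with $Y_+=\{(r,z)\mid r\ge\|z\|\}$ and $W(r,z)=z$. With $q=(1,0)$, $h=0$, $c=0$ and $Tx=x\mathbf 1_\xi$, we recover the example of the Introduction.

**Theorem 5.1.** *Let $K$ be a bounded closed convex subset of a separable reflexive space $X$, and assume (5.3)–(5.5). Let $\{x^\nu\}$ be a solution sequence for (5.1). Suppose that $X$ is superreflexive, or that $X$ has nontrivial type and the sequence is symmetric. Then the true cost of $\bar x^\nu$ converges a.s. to the optimal value of (5.1). If (5.1) is also well posed, then $\bar x^\nu$ converges a.s. in norm to its solution.*

**Proof.** For fixed $\xi$, put $g(z)=\inf\{\langle q,y\rangle\mid Wy=z,\ y\in Y_+\}$. Then $g(z)\le\Lambda\|q\|\,\|z\|$. Adding feasible points for $z$ and $-z$ and using (5.4) gives $g(z)\ge-\Lambda\|q\|\,\|z\|$. Thus $g$ is finite and sublinear, with Lipschitz constant $\Lambda\|q\|$. It follows that

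$$Q(x,\xi)=\inf_{y\in Y_+}\big\{\langle q,y\rangle+\Lambda\|q\|\,\|Wy-Tx+h\|\big\}.$$

This infimum may be taken over a countable dense subset of $Y_+$, so $Q(x,\cdot)$ is measurable.

The convex function $\langle c,\cdot\rangle+Q(\cdot,\xi)$ has Lipschitz modulus $\|c\|+\Lambda\|q\|\,\|T\|$, and $|Q(0,\xi)|\le\Lambda\|q\|\,\|h\|$. By (5.5), problem (5.1) is a Lipschitz program. The conclusions now follow from Corollary 3.2 and Theorem 3.4. □
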